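# Gradient Descent Provably Shatters ReLU Neural Networks: An Algorithmic Curse of Dimensionality at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Qiao, Wang and Parhi (2025) showed that some stable minima of two-layer ReLU networks generalize poorly in high dimensions. They also observed that large-step gradient descent finds networks of the same shape, whose neurons keep large weights but rarely fire, and called this *neural shattering*. We prove that gradient descent shatters wide networks, and that this can prevent it from learning a linear function. We train all parameters from a random hidden layer, with gradient clipping and a constant step size $\eta$ above the initial stability threshold. As the width $K$ grows with $\eta K$ fixed, the neurons follow an explicit flow that does not depend on the labels, and training converges to a global minimum with sharpness just below $2/\eta$. For inputs uniform on a high-dimensional ball, almost every neuron keeps its initial weight vector but fires on only a $\sqrt{2\log(\eta K)/(\eta K)}$ fraction of the data, to leading order. For every sample size between $d^3$ and $\exp(d^{c})$, there is a range of step sizes for which the trained network interpolates a noiseless linear target and predicts no better than a constant. With a small step size, the same initialization leads to a much sharper minimum with vanishing relative error.

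## 1 Introduction

Gradient descent (GD) with step size $\eta$ can settle stably only at minima whose sharpness is at most $2/\eta$. A productive approach to generalization is therefore to ignore the trajectory and study all such minima at once. For two-layer ReLU networks with inputs uniform on the unit ball of $\mathbb R^d$, Liang et al. (2025) placed the worst-case generalization gap of flat networks between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$, up to logarithms. Their hard examples use large neurons that are active only on small caps. In their experiments, clipped GD with a large step size produced such neurons and fit a linear target poorly.

A worst-case bound does not explain those experiments. Good and bad minima can be equally stable, and the hard examples were built by hand. GD might never reach a bad one. It is also unclear why GD should lower the sharpness by silencing neurons when it could shrink them. We therefore ask:

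> *Does gradient descent, started at random, select shattered minima, and does this choice prevent it from learning?*

We answer both parts affirmatively for sufficiently wide networks.

### 1.1 Contributions

Write $\Lambda=\eta K$, where $K$ is the width.

1. **The minimum that GD selects.** For any distinct inputs in the open unit ball, generic labels and any $\Lambda$ above the stability threshold, clipped GD converges to a global minimum of sharpness $(2-\Theta(1/K))/\eta$. Its hidden layer is given by a label-independent *shattering flow* (Theorem 3.2).

2. **Neural shattering.**
   - In every dimension, as $\Lambda\to\infty$, each active neuron whose hyperplane initially meets the ball ends up firing on between $1$ and $d$ inputs. Its weight stays bounded away from zero (Theorem 3.3).
   - In high dimensions, the activation rate is $(1+o(1))\sqrt{2\log\Lambda/\Lambda}$ and the weight vectors barely move (Theorem 3.4).

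3. **An algorithmic curse of dimensionality.** For $\Lambda$ slightly below $n^2$, the trained network interpolates its labels but is nearly constant on fresh inputs (Theorem 3.5). It then fails on a linear target with as many as $\exp(d^c)$ samples, whereas $d^3$ samples suffice at a small step size (Corollary 3.6).

The proofs rest on two ideas.

**Positivity in place of smoothness.** Once the bias coordinate is appended, any two inputs in the open unit ball have a positive inner product. The top eigenvector of the kernel matrix is also positive. These facts give a spectral gap at all times and give the errors caused by ReLU kinks a fixed sign. We can therefore average the oscillations of GD without smoothing the activation or adding noise.

**Damping of the output layer.** As neurons switch off, the output layer must refit the labels repeatedly. It could accumulate components that are invisible on the training set. We show that the oscillations damp these components, which yields the norm bound behind Theorem 3.5.

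### 1.2 Related Work

**Stable minima and generalization.** Mulayoff et al. (2021), Nacson et al. (2023), Qiao et al. (2024) and Liang et al. (2025, 2026) derive regularity or generalization from a bound on the sharpness. Their theorems concern sets of networks and do not identify the one that GD finds. Wen et al. (2023) construct flattest networks that fail to generalize and study the algorithms experimentally. Kamber and Parhi (2026) study the harm that large learning rates do to length generalization.

**Dynamics at the edge of stability.** The edge of stability (Cohen et al., 2021) has been explained through sharpness reduction driven by oscillations (Damian et al., 2023; Cohen et al., 2025; Berthier, 2026). The closest precedent for Theorem 3.2 is Arora et al. (2022), who prove that normalized GD follows a sharpness-reducing flow. They assume a $C^4$ loss, a manifold of minimizers and an eigengap, and they inject small noise. We borrow their picture of a two-cycle along the top eigenvector. Our energy for this cycle is in the spirit of Goles and Olivos (1980); see also the two-step functional of Litman (2026). Large-step convergence is also known for separable classification (Cai et al., 2024) and has been studied for a minimal ReLU classifier (Nguyen et al., 2026).

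**Large steps and sparse activations.** Ahn et al. (2023) identified the mechanism by which oscillating output weights push a ReLU bias toward inactivity. Their theorem concerns a two-variable mean model, in a task where the effect helps. Our equation (6) is an analogue of their bias dynamics, derived here for a fully trained network on a finite sample. Andriushchenko et al. (2023), Peng et al. (2026) and Kwag et al. (2026) also connect large steps or flatness to sparse activations. We know of no earlier proof that GD from random initialization reaches a shattered stable minimum that fails to generalize.

## 2 Preliminaries, Notation, and Problem Setup

**Neural networks and loss.** With $\phi(z)=\max\{z,0\}$, let
$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(w_k^{\mathsf T}x-b_k)+\beta,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$
The inputs $x_1,\dots,x_n$, with $n\ge2$, are distinct points of the open unit ball. We take $\phi'(0)=0$.

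**Initialization and training.** The neurons $a_k=(w_k,b_k)$ start as the first $K$ terms of an i.i.d. sequence with law $\rho_0=\mathcal N(0,I_d)\otimes\mathcal N(0,s^2)$, where $s>0$. The output layer $(v,\beta)$ starts at zero. All parameters are trained by clipped GD:
$$\theta_{t+1}=\theta_t-\min\Big\{\eta,\ \frac{\gamma}{\sqrt K\,|\nabla\mathcal L(\theta_t)|}\Big\}\nabla\mathcal L(\theta_t),\qquad \eta=\frac\Lambda K. \tag{1}$$
The constants $\Lambda,\gamma>0$ do not depend on $K$. These scalings match the initial sharpness and gradient norm, which are of order $K$ and $\sqrt K$.

**Stable minima.** At a point of zero loss, the sharpness is
$$S(\theta)=\limsup_{\Delta\to0}\frac{2\mathcal L(\theta+\Delta)}{|\Delta|^2}.$$
It equals $\lambda_{\max}(\nabla^2\mathcal L(\theta))$ whenever the Hessian exists. The minimum is *stable* if $S(\theta)\le2/\eta$.

**Notation.** The Euclidean norm is $|\cdot|$. On $\mathbb R^n$ we use $\langle u,u'\rangle=\frac1n\sum_iu_iu_i'$ and its norm $\|\cdot\|$. For a neuron $a=(w,b)$, put $\tilde x_i=(x_i,-1)$, $z_i(a)=a^{\mathsf T}\tilde x_i$ and $z_+(a)=\max_i\phi(z_i(a))$. For $u\in\mathbb R^n$, define
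$$F_u(a)=\frac1n\sum_iu_i\phi(z_i(a)),\qquad M_u(a)=\frac1n\sum_{i:\,z_i(a)>0}u_i,\qquad \nabla F_u(a)=\frac1n\sum_{i:\,z_i(a)>0}u_i\tilde x_i .$$
The *activation rate* of the neuron is $M_{\mathbf 1}(a)$.

## 3 Main Results

The **shattering flow** moves every initial neuron $a_0$ according to
$$\dot a_\sigma=-F_{\psi(\sigma)}(a_\sigma)\,\nabla F_{\psi(\sigma)}(a_\sigma),\qquad G(\sigma)_{ij}=\frac1n\,\mathbb E_{a_0\sim\rho_0}\big[\phi(z_i(a_\sigma))\,\phi(z_j(a_\sigma))\big]. \tag{2}$$
Here $\psi(\sigma)$ is the nonnegative unit eigenvector for the top eigenvalue $\lambda(\sigma)$ of $G(\sigma)$. We write $a_\sigma=\Psi_\sigma(a_0)$. Since $\lambda=\mathbb EF_\psi^2$, each neuron descends its own contribution to the sharpness. The labels do not appear in (2).

**Proposition 3.1.** *The flow has a unique solution for all $\sigma\ge0$. Each $G(\sigma)$ is positive definite with positive entries, and $\lambda(\sigma)$ decreases continuously and strictly to zero.*

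For $\Lambda>2/\lambda(0)$, define $\sigma_\Lambda$ by $\lambda(\sigma_\Lambda)=2/\Lambda$. We assume
$$\langle y,\psi(0)\rangle\ne0\qquad\text{and}\qquad\gamma^2\lambda(0)>\|y\|^2. \tag{A}$$
The first condition excludes one hyperplane of label vectors. The second holds if $\gamma\ge3\|y\|/s$, because $\lambda(0)\ge(\mathbb EF_{\mathbf 1})^2\ge s^2/(2\pi)$.

**Theorem 3.2.** *Fix the data and $\Lambda>2/\lambda(0)$, and assume (A). For almost every sequence of initial neurons, the following hold.*

1. *For all large $K$, iteration (1) converges to a point $\theta_\infty$ with zero loss. No clipping occurs after $O(K^2)$ steps.*
2. *There are $c,C>0$ such that $c/K\le2-\eta S(\theta_\infty)\le C/K$ for all large $K$.*
3. *As $K\to\infty$, $\ \max_k|a_{k,\infty}-\Psi_{\sigma_\Lambda}(a_{k,0})|/|a_{k,0}|\to0$.*

Proposition 3.1 is proved in Appendix B, and Theorem 3.2 in Appendix C. The theorem reduces questions about the trained hidden layer to questions about (2). The step size only decides how long the flow runs.

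### 3.1 Gradient Descent Shatters the Network

**Theorem 3.3.** *Suppose no hyperplane contains $d+1$ inputs. Let $a_0=(w_0,b_0)$ be active on some input, with $|b_0|<|w_0|$. Then for every $\sigma$, the neuron $a_\sigma$ is active on at least one input and*
$$|w_\sigma|\ge\tfrac12(|w_0|+b_0).$$
*For all large $\sigma$, it is active on at most $d$ inputs. Under (A), the fraction of such neurons that are active on between $1$ and $d$ inputs at $\theta_\infty$ tends to one as $K\to\infty$ and then $\Lambda\to\infty$.*

The proof is in Appendix B. In high dimensions we can also determine the activation rate. From here on, the inputs are i.i.d. uniform on the unit ball, and
$$d\to\infty,\qquad d\le n\le\exp(d^{c_0}),\qquad 1\le s^2\le\log n,\qquad 13\le\Lambda\le n^2d^{-1/10}, \tag{R}$$
where $c_0>0$ is a small absolute constant. The notation $\tilde O$ hides absolute constants and fixed powers of $\log n$. For each $d$, the width tends to infinity first. The next two theorems hold with probability $1-o(1)$ over the inputs, for all labels satisfying (A) and almost every initialization.

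**Theorem 3.4.** *Assume (R), with $s$ fixed and $\Lambda\to\infty$. For all sufficiently large $K$, a $1-o(1)$ fraction of the neurons satisfy*
$$M_{\mathbf 1}(a_{k,\infty})=(1+o(1))\sqrt{\frac{2\log(\eta K)}{\eta K}},\qquad \frac{|w_{k,\infty}-w_{k,0}|}{|w_{k,0}|}=\tilde O(d^{-1/2}). \tag{3}$$

The proof is in Appendix D. The average activation rate starts at $1/2$. GD thus lowers the sharpness by a factor of order $\Lambda$ almost entirely through the biases.

### 3.2 The Selected Minimum Suffers from the Curse of Dimensionality

Let $X$ be a fresh uniform input. All $L^2$ norms refer to its law.

**Theorem 3.5.** *Under (R),*
$$\limsup_{K\to\infty}\ \operatorname{Var}_X\big(f_{\theta_\infty}(X)\big)\le\tilde O\Big(\frac{n^{2+2/s^2}}{\Lambda\sqrt d}\Big)\,\|y\|^2. \tag{4}$$

The bound depends on the labels only through their norm. When it is small, the network fits every training label and is nearly constant elsewhere, however simple the target is.

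**Corollary 3.6.** *Let $d^3\le n\le\exp(d^{c_0})$ and $s^2=20\log n/\log d$. Let $f_0(x)=w_\star^{\mathsf T}x$ with $w_\star\neq0$, let $y_i=f_0(x_i)$, and let $\gamma\ge3|w_\star|$. With probability $1-o(1)$ as $d\to\infty$, the following hold for all sufficiently large $K$.*

1. *If $\eta K=1/s^2$, then (1) converges to a global minimum with*
$$\|f_{\theta_\infty}-f_0\|_{L^2}=o(1)\,\|f_0\|_{L^2}.$$
2. *If $\eta K=\Lambda$ for a given $\Lambda\in[n^2d^{-1/4},\,n^2d^{-1/10}]$, then (1) converges from the same initialization to a stable global minimum with*
$$\|f_{\theta_\infty}-f_0\|_{L^2}\ge(1-o(1))\,\|f_0\|_{L^2}.$$

Both results are proved in Appendix E. The minimum that fails is flatter than the one that succeeds by a factor of about $\Lambda\lambda(0)/2$. For $n=d^\ell$, the bias variance is the constant $20\ell$.

## 4 Discussion and Conclusion

For wide networks trained by (1), neural shattering is a consequence of the dynamics. An unstable step size makes the output layer oscillate along a positive direction, and each oscillation lowers the preactivations of every active neuron. In high dimensions the active inputs point in nearly orthogonal directions. Their pushes on the weight vector largely cancel, while their pushes on the bias add up. The process ignores the labels and stops when the network becomes stable, which may be too late for it to generalize.

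The results have several limits. We do not quantify the width, and we use clipping and a zero initial output layer. The experiments of Liang et al. (2025) use moderate widths and only a few clipped steps, so our theorems do not cover them literally. The harmful value of $\eta K$ grows with $n$, and we claim no failure when $\eta K$ is fixed and $n\to\infty$. Finally, we expect that the factor $n^{2/s^2}$ in (4) can be removed, which would give Corollary 3.6 with $s=1$. We have not proved this.

## A Overview of the Proofs

Appendix B constructs the flow and shows that it lowers every preactivation and never expands volume.

Appendix C treats GD. After rescaling, the output layer moves by order one per step and the hidden layer by order $\varepsilon=K^{-2}$. An energy inequality forces the scaled residual to alternate between $\xi\psi$ and $-\xi\psi$ for a scalar $\xi$. Over two steps, a neuron's displacements cancel except for $-\varepsilon\xi^2F_\psi\nabla F_\psi$, which gives (2). The oscillation survives long enough to carry the sharpness strictly below $2/\eta$, and then dies out.

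Appendix D shows that in high dimensions $\psi$ is nearly constant, so that the flow reduces to a scalar equation for the bias. Appendix E bounds the squared norm of the rescaled output layer by about $n^2$, and the covariance operator of the features by about $1/(\Lambda\sqrt d)$. Their product gives (4).

## B Proofs of Proposition 3.1 and Theorem 3.3: The Shattering Flow

Let $\kappa=\min_{i,j}\tilde x_i^{\mathsf T}\tilde x_j>0$. All these inner products are at most $2$. Put $V_\psi=F_\psi\nabla F_\psi$. For $\psi\ge0$, this is a subgradient of the convex function $F_\psi^2/2$, so it is monotone:
$$(a-a')^{\mathsf T}(V_\psi(a)-V_\psi(a'))\ge0.$$
For unit vectors $\psi,\psi'$, we have $|V_\psi(a)|\le2|a|$ and $|V_\psi(a)-V_{\psi'}(a)|\le4|a|\,\|\psi-\psi'\|$. Let $\rho_\sigma$ be the law of $a_\sigma$, and let $\rho_0$ also denote the initial density.

**Lemma B.1.** *For any continuous path $\psi(\sigma)$ of nonnegative unit vectors, the equation $\dot a=-V_{\psi(\sigma)}(a)$ has a unique absolutely continuous solution. It has the following properties.*

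*(a) $a_\sigma=a_0-\sum_jc_j(\sigma)\tilde x_j$, where $c_j(0)=0$ and $\dot c_j=\frac1nF_\psi\psi_j\mathbb 1\{z_j>0\}\ge0$. Hence $\dot b=\sum_j\dot c_j=F_\psi M_\psi$, and $\kappa\dot b\le-\dot z_i\le2\dot b$ for every $i$.*

*(b) $z_+(a_\sigma)\ge e^{-2\sigma}z_+(a_0)$, $\ b_\sigma-b_0\le z_+(a_0)/\kappa$, and $\int_0^\infty F_\psi^2\,d\sigma\le z_+(a_0)^2/\kappa$.*

*(c) The map $\Psi_\sigma$ is $1$-Lipschitz and onto, with $e^{-2\sigma}|a|\le|\Psi_\sigma(a)|\le|a|$. For Borel sets $E$,*
$$\rho_\sigma(E)\ge\operatorname{Leb}(E)\inf_{\Psi_\sigma^{-1}(E)}\rho_0 .$$

*Proof.* Freeze the active set and solve the resulting linear equation until an active preactivation reaches zero. All preactivations are nonincreasing meanwhile, so inactive inputs stay inactive. At most $n$ restarts give a global solution satisfying (a). Monotonicity gives uniqueness and the Lipschitz bound.

Since $F_\psi\le z_+M_\psi$ and $M_\psi\le1$, we have $\dot z_i\ge-2z_+$. This gives the first bound in (b). An active neuron therefore stays active, and $\dot z_i\le-\kappa\dot b$ gives the second. The third follows from $F_\psi^2\le z_+(a_0)\dot b$. An inactive neuron never moves.

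The norm bounds in (c) follow from $|V_\psi(a)|\le2|a|$ and $\Psi_\sigma(0)=0$. They make $\Psi_\sigma$ properly homotopic to the identity, so it has degree one and is onto. The last claim holds because a $1$-Lipschitz map does not increase Lebesgue measure. ∎

**Proof of Proposition 3.1.** On a bounded time interval, (c) bounds $\rho_\sigma$ below by a multiple of Lebesgue measure on the unit ball of $\mathbb R^{d+1}$, uniformly over paths $\psi$. The functions $\phi(z_i(\cdot))$ are linearly independent on that ball, because their kinks lie on distinct hyperplanes. They are all positive near $(0,-1/2)$. So $G(\sigma)$ stays in a compact set of positive definite matrices with positive entries. By the Perron–Frobenius theorem, the top eigenvalue is simple on this set, and its unit eigenvector is positive and Lipschitz in the matrix.

For two paths, monotonicity gives $|a_\sigma-a_\sigma'|\le4|a_0|\int_0^\sigma\|\psi-\psi'\|$. The resulting top eigenvectors thus differ by at most $C\int_0^\sigma\|\psi-\psi'\|$. Picard iteration gives a unique self-consistent path, and this path is locally Lipschitz.

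Every entry of $G$ decreases strictly by (a), since neurons active on all inputs have positive mass. Hence $\lambda$ decreases strictly. Finally, $\lambda=\mathbb EF_\psi^2$ and (b) give
$$\sigma\lambda(\sigma)\le\mathbb E\,z_+(a_0)^2/\kappa, \tag{5}$$
so $\lambda\to0$. ∎

**Proof of Theorem 3.3.** The neuron stays active by (b), so $b_\sigma\le|w_\sigma|$. The vector $e=(w_0/|w_0|,1)$ satisfies $e^{\mathsf T}\tilde x_j<0$ for all $j$. By (a),
$$2|w_\sigma|\ge e^{\mathsf T}a_\sigma\ge e^{\mathsf T}a_0=|w_0|+b_0 .$$

The $c_j$ are monotone and bounded, so $\Psi_\sigma$ converges pointwise to a $1$-Lipschitz map $\Psi_\infty$. Since $\mathbb E\phi(z_i(a_\sigma))^2\le n\lambda(\sigma)\to0$, we have $z_+\circ\Psi_\infty=0$ almost everywhere, and hence everywhere. The limit neuron has $w_\infty\ne0$, so at most $d$ of its preactivations vanish and the others are negative. Thus at most $d$ preactivations are nonnegative for large $\sigma$.

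Having one positive and at most $d$ nonnegative preactivations is an open condition. The last claim follows from Theorem 3.2(3) and the law of large numbers. ∎

## C Proof of Theorem 3.2: Gradient Descent Follows the Flow

### C.1 Rescaling and Stopping

We work on the almost sure event that the empirical law of the initial neurons converges to $\rho_0$ weakly and in all moments. Put $\varepsilon=K^{-2}$, $\nu_k=Kv_k$ and $\ell_k=|a_{k,0}|$. Treat $\beta$ as the output weight of an extra neuron $a_{K+1}=(0,-1)$ that never moves. Define
$$\|\nu\|_K^2=\frac1K\sum_k\nu_k^2,\qquad(\Phi_t\nu)_i=\frac1K\sum_k\nu_k\phi(z_i(a_{k,t})),\qquad G_t=\Phi_t\Phi_t^*,\qquad r_t=\Phi_t\nu_t-y.$$
Then $(\Phi_t^*u)_k=F_u(a_{k,t})$. Let $(\lambda_t,\psi_t)$ be the top eigenpair of $G_t$, with $\psi_t\ge0$ of unit norm, and let $\mu_t$ be the smallest eigenvalue. Iteration (1) becomes
$$\nu_{k,t+1}=\nu_{k,t}-F_{u_t}(a_{k,t}),\qquad a_{k,t+1}=a_{k,t}-\varepsilon\,\nu_{k,t}\nabla F_{u_t}(a_{k,t}), \tag{C.1}$$
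the second equation being for $k\le K$. Here $u_t=\Lambda_tr_t$ and
$$\Lambda_t=\min\Big\{\Lambda,\ \gamma\Big(\langle r_t,G_tr_t\rangle+\frac\varepsilon K\sum_{k\le K}\nu_{k,t}^2|\nabla F_{r_t}(a_{k,t})|^2\Big)^{-1/2}\Big\}.$$

Define the clock $\sigma_t=\frac\varepsilon2\sum_{j<t}\|u_j\|^2$. Choose $\delta_0>0$ so that all symmetric matrices within $2\delta_0$ of $\{G(\sigma):\sigma\le\sigma_\Lambda+2\}$ have entries, smallest eigenvalue and top spectral gap bounded below by a positive constant. The entries of their top eigenvectors are then bounded below too.

Let $R$ be a constant to be fixed in Section C.4. Let $T_1$ be the first time with $\lambda_t\le2/\Lambda+\varepsilon^{2/3}$. Let $T$ be the first time at which $t\ge T_1+\varepsilon^{-2/3}$ or one of the following holds:
$$\|\nu_t\|_K>R,\qquad\sigma_t>\sigma_\Lambda+1,\qquad\|G_t-G(\sigma_t)\|>\delta_0 . \tag{C.2}$$

In this appendix, constants may depend on the data, $s$, $\Lambda$, $\gamma$ and $R$, but not on $K$, $k$ or $t$. Times are at most $T$ unless stated otherwise. A step changes $\nu$ by at most $\gamma$ in norm, and changes $\sigma_t$ and $G_t$ by $O(\varepsilon)$. The estimates therefore remain valid for two further steps.

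From (C.1),
$$\|\Phi_{t+1}-\Phi_t\|+\|G_{t+1}-G_t\|=O(\varepsilon\|u_t\|),\qquad r_{t+1}=r_t-G_tu_t+O(\varepsilon\|u_t\|). \tag{C.3}$$
In particular, $\lambda_t\ge2/\Lambda-O(\varepsilon^{1/3})$ throughout, and $\lambda_t=2/\Lambda+O(\varepsilon^{1/3})$ for $t\ge T_1$.

### C.2 The Residual Oscillates Along the Top Eigenvector

Put $g_t=G_t^{1/2}r_t$, $N_t=\max\{1/\Lambda,\|g_t\|/\gamma\}$ and $q_t=g_t/N_t$. Then $\Lambda_t=(1+O(\varepsilon))/N_t$. The norms of $r_t,u_t,g_t,q_t$ are bounded and mutually comparable, and
$$N_{t+1}q_{t+1}=g_{t+1}=(N_t-G_t)q_t+O(\varepsilon\|u_t\|). \tag{C.4}$$
With $\omega_t=\|q_t+q_{t+1}\|$, this gives
$$\|(N_t+N_{t+1}-G_t)q_t\|=O(\omega_t+\varepsilon). \tag{C.5}$$
Define also
$$\alpha_t=|\langle q_t,\psi_t\rangle|,\qquad\xi_t=\langle u_t,\psi_t\rangle,\qquad e_t=\|u_t-\xi_t\psi_t\|+\|u_t+u_{t+1}\|+\varepsilon .$$

**Lemma C.1.** *For large $K$:*

*(a) $N_t\le\lambda_t-c$.*

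*(b) $\sum_{t\le T}\omega_t^2=O(1)$.*

*(c) $\alpha_t\ge c$ for $t\le\min\{T,T_1+\varepsilon^{-1/2}\}$. Hence $T=O(1/\varepsilon)$.*

*(d) $\sum_{t\le T}e_t^2=O(1)$. Hence $\varepsilon\sum_{t\le T}e_t=O(\sqrt\varepsilon)$.*

*Proof.* (a) Since $\|q_t\|\le\gamma$, (C.4) gives
$$N_{t+1}\le\max\{1/\Lambda,\ \lambda_t-N_t,\ N_t-\mu_t\}+O(\varepsilon).$$
Therefore
$$\lambda_{t+1}-N_{t+1}\ge\min\{\lambda_t-1/\Lambda,\ 1/\Lambda,\ \lambda_t-N_t+\mu_t\}-O(\varepsilon).$$
The claim holds at $t=0$ by (A), and follows by induction.

(b) Let $H(g)=\max_{\|q\|\le\gamma}\{\langle g,q\rangle-\|q\|^2/(2\Lambda)\}$. For $g=g_t$ the maximizer is $q_t$. Compare the maximizer $q_{t+1}$ with the feasible point $-q_t$. Strong concavity gives
$$H(g_{t+1})-H(g_t)\ge-\langle g_t+g_{t+1},q_t\rangle+\omega_t^2/(2\Lambda).$$
By (C.3),
$$\|r_{t+1}\|^2-\|r_t\|^2=-\langle g_t+g_{t+1},q_t\rangle+O(\varepsilon\|u_t\|^2).$$
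So the bounded quantity $\|r_t\|^2-H(g_t)$ drops at each step by at least $\omega_t^2/(2\Lambda)-O(\varepsilon\|u_t\|^2)$. The errors sum to $O(1)$ because the clock is bounded.

(c) By (C.4),
$$\alpha_{t+1}=\frac{\lambda_t-N_t}{N_{t+1}}\,\alpha_t+O(\varepsilon),$$
and by (a) the multiplier is always at least $c$. Fix a small constant $\delta_1$, and call a step *quiet* if $\omega_t\le\delta_1$ and $\alpha_t\le\delta_1$.

Consider a quiet step. If $N_t=N_{t+1}=1/\Lambda$, the multiplier is $\Lambda\lambda_t-1$. Otherwise one of $q_t,q_{t+1}$ has norm $\gamma$, so the part $q_t^\perp$ of $q_t$ orthogonal to $\psi_t$ has norm at least $\gamma-2\delta_1$. By (C.5), $N_t+N_{t+1}$ then exceeds the second eigenvalue by at most $O(\delta_1)$. For small $\delta_1$, the spectral gap makes the multiplier at least $1+c$.

Suppose inductively that $\alpha_j\ge\varepsilon^{1/4}$ for all $j<t$. The additive errors are then relative errors of size $O(\varepsilon^{3/4})$. A quiet step before $T_1$ does not decrease $\alpha$, since $\Lambda\lambda_j-1\ge1+\Lambda\varepsilon^{2/3}$. Among the next $\varepsilon^{-1/2}$ steps, each quiet one multiplies $\alpha$ by at least $1-O(\sqrt\varepsilon)$.

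Start from the last time up to $t$ at which $\alpha>\delta_1$, or from time $0$ if there is none. By (b), all but $O(1)$ of the subsequent steps are quiet. Hence $\alpha_t\ge c\min\{\delta_1,\alpha_0\}$. By (A), $\alpha_0$ is bounded below, which closes the induction. The clock therefore advances by at least $c\varepsilon$ per step before $T_1$, so $T=O(1/\varepsilon)$.

(d) We have $N_t+N_{t+1}\ge\lambda_t-O(\omega_t+\varepsilon^{1/3})$. Before $T_1$ this follows from (c) and (C.5). After $T_1$ it follows from $N_t+N_{t+1}\ge2/\Lambda$. If $\omega_t$ is below a small constant, the gap and (C.5) give $\|q_t^\perp\|=O(\omega_t+\varepsilon)$. Otherwise this bound is trivial. Since $u_t=G_t^{-1/2}q_t+O(\varepsilon)$, we get $e_t=O(\omega_t+\varepsilon)$. Now apply (b) and Cauchy–Schwarz. ∎

### C.3 Averaging Through the Kinks

For even $t$, put $\Delta_t=\sigma_{t+2}-\sigma_t=\varepsilon\xi_t^2+O(\varepsilon e_t)$. Given $(u_t)$, the recursion (C.1) for one neuron is positively homogeneous, as is the flow. When treating a single neuron $k\le K$, we therefore drop its index and normalize $\ell_k=1$.

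**Lemma C.2.** *Every such neuron satisfies $|\nu_t|+|a_t|=O(1)$. For even $t$,*
$$a_{t+2}-a_t=-\Delta_tV_{\psi_t}(a_{t+1})-\sum_iJ_{i,t}\tilde x_i+O(\varepsilon e_t), \tag{C.6}$$
*where $J_{i,t}\ge0$. Let $\mathcal I_i$ be the set of even $t$ for which $\mathbb 1\{z_i>0\}$ is not the same at times $t,t+1,t+2$. Then $J_{i,t}=0$ for $t\notin\mathcal I_i$, and*
$$\sum_{t\in\mathcal I_i}\big(\Delta_t\,z_+(a_{t+1})+J_{i,t}\big)=O(\sqrt\varepsilon). \tag{C.7}$$

*Proof.* By (C.3), $u_t=G_t^{-1}r_t-G_{t+1}^{-1}r_{t+1}+O(\varepsilon)$. So the partial sums $U_t=\sum_{j<t}u_j$ are bounded. Summation by parts gives
$$\nu_t=-F_{U_t}(a_t)+\sum_{j<t}\big[F_{U_{j+1}}(a_{j+1})-F_{U_{j+1}}(a_j)\big].$$
Hence $|\nu_t|+|a_t|\le C+C\varepsilon\sum_{j<t}|\nu_j|$, and Gronwall's inequality gives the first claim.

We have $u_{t+1}=-u_t+O(e_t)$ and $\nu_t-\nu_{t+1}=\xi_tF_{\psi_t}(a_{t+1})+O(e_t)$. Therefore
$$a_{t+2}-a_t=-\varepsilon\nu_t\big[\nabla F_{u_t}(a_t)-\nabla F_{u_t}(a_{t+1})\big]-\Delta_tV_{\psi_t}(a_{t+1})+O(\varepsilon e_t).$$
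The first term equals $-\sum_iJ_{i,t}\tilde x_i$, with
$$J_{i,t}=\frac\varepsilon n\,\nu_tu_{t,i}\big(\mathbb 1\{z_i(a_t)>0\}-\mathbb 1\{z_i(a_{t+1})>0\}\big).$$
There are three cases.

- If all entries of $\nu_tu_t$ are nonnegative, step $t$ lowers every preactivation, so $J_{i,t}\ge0$.
- If all entries are nonpositive, both factors change sign, and again $J_{i,t}\ge0$.
- Otherwise $u_t$ has entries of both signs. Since the entries of $\psi_t$ are bounded below, $\|u_t\|=O(e_t)$. We then absorb the first term into the error and set $J_{i,t}=0$.

This proves (C.6). Taking its inner product with $\tilde x_i$ gives
$$z_i(a_{t+2})\le z_i(a_t)-c\,\Delta_t\,z_+(a_{t+1})-J_{i,t}+O(\varepsilon e_t). \tag{C.8}$$
For $t\in\mathcal I_i$, both $z_i(a_t)$ and $z_i(a_{t+2})$ are $O(\varepsilon)$. Sum (C.8) over all even times from the first to the last element of $\mathcal I_i$. Lemma C.1(d) then gives (C.7). ∎

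**Lemma C.3.** *Uniformly in $t\le T$,*
$$D_t:=\max_{k\le K}\frac{|a_{k,t}-\Psi_{\sigma_t}(a_{k,0})|^2}{\ell_k^2}=o(1).$$
*Consequently $\|G_t-G(\sigma_t)\|=o(1)$ and $\sigma_T\le\sigma_\Lambda+o(1)$.*

*Proof.* The kernel matrix of the neurons $\Psi_\sigma(a_{k,0})$ converges to $G(\sigma)$ by the law of large numbers. The convergence is uniform in $\sigma$ by equicontinuity. Hence, for $\sigma\in[\sigma_t,\sigma_{t+2}]$,
$$\|G_t-G(\sigma)\|+\|\psi_t-\psi(\sigma)\|\le C\sqrt{D_t}+o(1).$$

Fix a neuron and put $\bar a_\sigma=\Psi_\sigma(a_0)$. By (C.6), the increment of $|a_t-\bar a_{\sigma_t}|^2$ over two steps is
$$-2\int_{\sigma_t}^{\sigma_{t+2}}(a_{t+1}-\bar a_\sigma)^{\mathsf T}\big(V_{\psi_t}(a_{t+1})-V_{\psi(\sigma)}(\bar a_\sigma)\big)\,d\sigma+O\Big(\varepsilon e_t+\sum_iJ_{i,t}\Big).$$
By monotonicity of $V_{\psi_t}$, the first term is at most $C\varepsilon(D_t+o(1))$. The errors sum to $O(\sqrt\varepsilon)$. Summing over time, maximizing over neurons and applying Gronwall's inequality gives $D_t=o(1)$.

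Before $T_1$ we now have $\lambda(\sigma_t)\ge2/\Lambda-o(1)$, so $\sigma_t\le\sigma_\Lambda+o(1)$. After $T_1$ the clock advances by only $O(\varepsilon^{1/3})$. ∎

### C.4 The Norm of the Output Layer

Define $\bar M_u$ like $M_u$, with $z_i\ge0$ in place of $z_i>0$. Put $\zeta(\sigma)=G(\sigma)^{-1}y$, write $|\zeta|$ for its entrywise absolute value, and let
$$Q(\sigma)=\mathbb E\big[(z_+\,\bar M_{\psi(\sigma)}\,\bar M_{|\zeta(\sigma)|})^2(a_\sigma)\big].$$
Let $\nu_t^\perp$ be the orthogonal projection of the vector $\nu_t$ onto $\ker\Phi_t$.

**Lemma C.4.** *For even $t\le T$, $\ \|\nu_t^\perp\|_K^2\le4\int_0^{\sigma_\Lambda}Q\,d\sigma+o(1)$.*

*Proof.* Write $\nu_t=\nu_t^\perp+\Phi_t^*\zeta_t'$. Then
$$\zeta_t'=G_t^{-1}(y+r_t)=\zeta_t+\vartheta_t\psi_t+O(e_t),$$
where $\zeta_t=G_t^{-1}y$ and $\vartheta_t$ is a bounded scalar. Modulo the range of $\Phi_{t+2}^*$, the vector $\nu_{t+2}$ equals $\nu_t^\perp+h_t$, where
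$$h_t=(\Phi_t-\Phi_{t+2})^*(\zeta_t'-u_t-u_{t+1})-(\Phi_{t+1}-\Phi_t)^*u_{t+1}.$$
We have $h_{k,t}=O(\varepsilon\ell_k)$, $\nu_{k,t}^\perp=O(\ell_k)$ and $h_{K+1,t}=0$. Therefore
$$\|\nu_{t+2}^\perp\|_K^2\le\|\nu_t^\perp\|_K^2+\frac1K\sum_{k\le K}2\nu_{k,t}^\perp h_{k,t}+O(\varepsilon^2).$$

Suppose neuron $k$ has the same active set at times $t,t+1,t+2$. Abbreviate $F=F_{\psi_t}$ and $Z=F_{\zeta_t}$, evaluated at $a_{k,t}$. By (C.1) and (C.6),
$$h_{k,t}=\Delta_t\big[F\,\nabla F^{\mathsf T}(\nabla Z+\vartheta_t\nabla F)-\nu_{k,t}|\nabla F|^2\big]+O(\varepsilon e_t\ell_k).$$
Substitute $\nu_{k,t}=\nu_{k,t}^\perp+Z+\vartheta_tF+O(e_t\ell_k)$. The terms in $\vartheta_t$ cancel, leaving
$$h_{k,t}=\Delta_t\big[-|\nabla F|^2\nu_{k,t}^\perp+\nabla F^{\mathsf T}W\big]+O(\varepsilon e_t\ell_k),\qquad W=F\nabla Z-Z\nabla F.$$
We have $|W|\le2\sqrt2\,z_+M_{\psi_t}M_{|\zeta_t|}$. Completing the square gives
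$$2\nu_{k,t}^\perp h_{k,t}\le\tfrac12\Delta_t|W|^2+O(\varepsilon e_t\ell_k^2)\le4\Delta_t\,(z_+\bar M_{\psi_t}\bar M_{|\zeta_t|})^2(a_{k,t})+O(\varepsilon e_t\ell_k^2). \tag{C.9}$$

Each remaining pair $(k,t)$ contributes $O(\varepsilon\ell_k^2/K)$. To see that the total is $o(1)$, fix $\delta_2>0$ and split the neurons into three groups.

- Initially inactive neurons never move.
- Neurons with $z_+(a_{k,0})\ge\delta_2\ell_k$ keep $z_+\ge c\delta_2\ell_k$, by Lemmas B.1(b) and C.3. Since $\Delta_t\ge c\varepsilon$ before $T_1$, (C.7) leaves each of them only $O(\varepsilon^{-1/2}/\delta_2+\varepsilon^{-2/3})=o(1/\varepsilon)$ exceptional times.
- The other neurons contribute at most $C\,\mathbb E[|a_0|^2\mathbb 1\{0\le\max_iz_i(a_0)\le\delta_2|a_0|\}]+o(1)$. The expectation vanishes as $\delta_2\to0$.

Finally, sum (C.9) over $t$ and average over $k$, starting from $\nu_0=0$. By Lemma C.3, replacing $\psi_t,\zeta_t$ with $\psi(\sigma_t),\zeta(\sigma_t)$ costs $o(1)$. The resulting integrand is nonnegative and upper semicontinuous in $(\sigma,a)$, with quadratic growth. It is thus a decreasing limit of continuous functions of quadratic growth. For each of these, Lemma C.3 and the law of large numbers bound the limit superior of the sum by its integral against $\rho_\sigma(da)\,d\sigma$ over $[0,\sigma_\Lambda]$. Passing to the decreasing limit proves the lemma. ∎

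By Lemma C.1(a), $\|g_t\|\le\gamma\lambda_t$, so
$$\|\nu_t-\nu_t^\perp\|_K=\|G_t^{-1/2}(y+r_t)\|\le\|y\|/\sqrt{\mu_t}+\gamma\lambda_t/\mu_t .$$
An odd step adds at most $\gamma$. With Lemma C.4, this bounds $\|\nu_t\|_K$, up to $o(1)$, by a number independent of $R$. Fix $R$ above that number.

By this choice and Lemma C.3, none of the conditions (C.2) occurs for large $K$. Hence $T=T_1+\lceil\varepsilon^{-2/3}\rceil$ and $\sigma_T=\sigma_\Lambda+o(1)$.

### C.5 Crossing the Edge of Stability

Let $t'$ be the first even time at or after $T_1$. Over $[t',T]$, the errors in (C.8) sum to $O(\varepsilon^{2/3})$, by Lemma C.1(d) and Cauchy–Schwarz. So no preactivation of neuron $k$ rises by more than $O(\varepsilon^{2/3}\ell_k)$ in this window.

By Lemmas B.1(c) and C.3, a fixed positive fraction of the neurons have $\ell_k\le C$ and all preactivations at least $1$ throughout the window. Their preactivations fall by at least $c(\sigma_t-\sigma_{t'})-O(\varepsilon^{2/3})$. Consequently, every entry of $G_t-G_{t'}$ is at most $-c(\sigma_t-\sigma_{t'})+O(\varepsilon^{2/3})$. Testing against the positive vector $\psi_t$ gives
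$$\lambda_t\le2/\Lambda-c(\sigma_t-\sigma_{t'})+O(\varepsilon^{2/3}).$$

By Lemma C.1(c), the clock gains at least $c\sqrt\varepsilon$ during the first $\varepsilon^{-1/2}$ steps after $T_1$. So $\lambda_t\le2/\Lambda-c\sqrt\varepsilon$ on $[T_1+\varepsilon^{-1/2},T]$. Since $c\le\Lambda_t\le\Lambda$, (C.3) gives on this interval
$$\|r_{t+1}\|\le(1-c\sqrt\varepsilon)\|r_t\|. \tag{C.10}$$
Thus $\|r_{T-1}\|+\|r_T\|\le C\exp(-c\varepsilon^{-1/6})$.

After $T$, the margin $c\sqrt\varepsilon$ and (C.10) persist as long as $\sum_{T\le j<t}\|u_j\|\le\varepsilon$. By (C.10), this sum is $O(\varepsilon^{-1/2}\exp(-c\varepsilon^{-1/6}))$, so they persist forever. The steps are summable, the residual tends to zero, and clipping has stopped by time $T=O(K^2)$. This proves part 1, and Lemma C.3 gives part 3.

We also have $\sum_{t\ge T_1}\|u_t\|=O(\varepsilon^{-1/2})$. By (C.3), it follows that $2/\Lambda-\lambda_\infty=\Theta(\sqrt\varepsilon)$. Perturbing the output layer by $\Delta v$ and the hidden layer by $\Delta a$ changes the predictions, in the norm $\|\cdot\|$, by at most
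$$\sqrt{K\lambda_\infty}\,|\Delta v|+\sqrt2\,|v|\,|\Delta a|+O(|\Delta v||\Delta a|).$$
The first term is attained with $\Delta a=0$, and $|v|^2=O(1/K)$. Hence $S(\theta_\infty)=K(\lambda_\infty+O(\varepsilon))$, which proves part 2. ∎

For later use, Lemma C.4 also gives
$$\limsup_{K\to\infty}\|\nu_\infty\|_K^2\le\langle y,G(\sigma_\Lambda)^{-1}y\rangle+4\int_0^{\sigma_\Lambda}Q(\sigma)\,d\sigma. \tag{C.11}$$

## D Proof of Theorem 3.4: The Activation Rate in High Dimensions

Assume (R). Put
$$L=\log n,\qquad\delta=d^{-1/400},\qquad p_0=\delta^{-10}/n .$$
We take $c_0$ small enough that every $\tilde O(\delta)$ below is $o(1)$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Sets of negligible probability can be discarded from the expectations below by Cauchy–Schwarz, because the integrands have second moments polynomial in $n$.

With probability at least $1-2n^2e^{-d^{1/3}/2}$, the inputs satisfy
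$$|x_i^{\mathsf T}x_j-\mathbb 1\{i=j\}|\le d^{-1/3}\qquad\text{for all }i,j.$$
Fix such inputs. Then $\kappa\ge1/2$, and (5) gives $\sigma_\Lambda=\tilde O(\Lambda)$. Hence
$$\sqrt{\sigma_\Lambda}/n=\tilde O(\delta^{20}),\qquad\sigma_\Lambda p_0^2=\tilde O(\delta^{20}),\qquad\lambda(\sigma)\ge2p_0^2\quad(\sigma\le\sigma_\Lambda). \tag{D.1}$$

For a standard Gaussian $Z$, let $p(b)=\mathbb P(Z>b)$ and $m(b)=\mathbb E\phi(Z-b)=\int_b^\infty p$. For $|b|=O(L^2)$, the functions $\log p$ and $\log m$ are $\tilde O(1)$-Lipschitz, and both $m/p$ and $p/m$ are $\tilde O(1)$. Write $\bar\psi=\frac1n\sum_i\psi_i$.

**Lemma D.1.** *Fix $\psi\in[1/2,2]^n$. Outside a negligible set of $w\sim\mathcal N(0,I_d)$, we have $\max_i|w^{\mathsf T}x_i|\le L$ and, for all $|b|\le5L^2$,*
$$M_\psi(w,b)=\bar\psi\,p(b)+\tilde O(\delta)(p(b)+p_0),\qquad F_\psi(w,b)=\bar\psi\,m(b)+\tilde O(\delta)(m(b)+p_0).$$

*Proof.* The first claim is a union bound. Let $\chi(t)=\min\{1,e^{t/\delta^2}\}$ and $Y(w)=\frac1n\sum_i\psi_i\chi(w^{\mathsf T}x_i-b)$. Then
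$$M_\psi(w,b)\le Y(w)\le M_\psi(w,b-\delta)+2e^{-1/\delta}. \tag{D.2}$$
In particular, $\mathbb EY=\bar\psi p(b)+\tilde O(\delta)(p(b)+p_0)$.

The gradient of $Y$ is $\sum_i\pi_ix_i$, with $0\le\pi_i\le2/(n\delta^2)$ and $\sum_i\pi_i\le Y/\delta^2$. Near orthogonality gives
$$|\nabla Y|^2\le\delta^{-4}\big(2Y/n+d^{-1/3}Y^2\big)\le\delta^6(Y+p_0)^2 .$$
So $\log(Y+p_0)$ is $\delta^3$-Lipschitz.

An $\ell$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2\ell^2/2}$ for all real $t$ (Boucheron et al., 2013, Theorem 5.5). Together with Jensen's inequality, this puts the mean of $\log(Y+p_0)$ within $\delta^6/2$ of $\log(\mathbb EY+p_0)$. It also bounds the probability of a deviation larger than $\delta$ by $2e^{-\delta^{-4}/2}$, which is negligible.

Take a union bound over a $\delta$-grid of values of $b$. Then (D.2) and monotonicity in $b$ give the estimate for $M_\psi$. Integrating over thresholds from $b$ to $L$ gives the estimate for $F_\psi$. For $b>L$, $F_\psi$ vanishes and $m(b)$ is negligible. ∎

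Let $B(\sigma,b_0)$ solve
$$\partial_\sigma B=m(B)\,p(B),\qquad B(0,b_0)=b_0 . \tag{6}$$
It is increasing and concave in $\sigma$. Suppressing $b_0$, we therefore have
$$\sigma\,(mp)(B(\sigma))\le B(\sigma)-b_0,\qquad|B(\tau)-B(\tau')|\le|\tau/\tau'-1|\,(B(\tau')-b_0). \tag{D.3}$$

**Lemma D.2.** *Let $\sigma\le\sigma_\Lambda$ and $B=B(\sigma,b_0)$. Then $\psi_i(\sigma)=1+\tilde O(\delta)$ for all $i$, and $\lambda(\sigma)=(1+\tilde O(\delta))\,\mathbb E\,m(B)^2$. Outside a negligible set of initial neurons,*
$$b_\sigma=B+\tilde O(\delta),\qquad\max_i|(w_\sigma-w_0)^{\mathsf T}x_i|=\tilde O(\delta),\qquad|w_\sigma-w_0|=\tilde O(1). \tag{D.4}$$

*Proof.* At time zero, $nG_{ij}=\mathbb Em(b_0)^2+\tilde O(d^{-1/3})$ for $i\ne j$. Also $nG_{ii}\le L$ and $\mathbb Em(b_0)^2\ge1/(2\pi)$. The eigenvalue equation then gives $\psi_i(0)=1+o(1)$ uniformly in $i$. By continuity, it suffices to prove the lemma at time $\sigma$ under the assumption that $\psi\in[1/2,2]^n$ on $[0,\sigma]$.

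*The weights.* Discard the negligible set where $|b_0|>L^2$ or $\max_i|w_0^{\mathsf T}x_i|>L$. Lemma B.1 gives $|b_\sigma|\le4L^2$ and $|w_\sigma-w_0|\le\sum_jc_j=\tilde O(1)$. With (D.1), it also gives
$$c_i\le\frac2n\int_0^\sigma F_\psi\le\frac2n\Big(\sigma\int_0^\sigma F_\psi^2\Big)^{1/2}=\tilde O(\delta^{20}).$$
Hence $|(w_\sigma-w_0)^{\mathsf T}x_i|\le c_i+d^{-1/3}\sum_jc_j=\tilde O(\delta)$.

*The bias.* The path $\psi$ does not depend on the particular neuron, so Lemma D.1 applies to $w_0$ at each time. By Fubini's theorem and Markov's inequality, outside a negligible set of neurons its conclusion fails on a set of times of measure at most $\delta$. At those times, $\dot b\le z_+=\tilde O(1)$. At all other times, the bound on the weights gives
$$\dot b=F_\psi M_\psi=(1+\tilde O(\delta))\,\bar\psi^2\,(mp)(b)+\tilde O(\delta p_0^2).$$
By (D.1), the additive errors of both kinds integrate to $\tilde O(\delta)$. Subtract their integral from $b$. This changes $(mp)(b)$ by a factor $1+\tilde O(\delta)$, so the result is a time change of (6). Thus
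$$b_\sigma=B(\tau',b_0)+\tilde O(\delta),\qquad\tau'=(1+\tilde O(\delta))\,\tau,\qquad\tau=\int_0^\sigma\bar\psi^2 .$$
By (D.3), $b_\sigma=B'+\tilde O(\delta)$, where $B'=B(\tau,b_0)$ is independent of $w_0$.

*The eigenvector.* Insert these estimates into $\lambda\psi_i=\mathbb E[F_\psi(a_\sigma)\phi(z_i(a_\sigma))]$. Outside a negligible set, the first factor is $\bar\psi m(B')+\tilde O(\delta)(m(B')+p_0)$. The second lies between the two quantities $\phi(w_0^{\mathsf T}x_i-B'\pm\tilde O(\delta))$, whose means over $w_0$ are $(1+\tilde O(\delta))m(B')$. Therefore
$$\lambda\psi_i=\bar\psi\,\mathbb Em(B')^2+\tilde O(\delta)\big(\mathbb Em(B')^2+p_0^2\big).$$
Since $\lambda\psi_i\ge p_0^2$, we get $\lambda\psi_i=(1+\tilde O(\delta))\bar\psi\,\mathbb Em(B')^2$ for every $i$. As $\|\psi\|=1$, this gives $\psi_i=1+\tilde O(\delta)$ and the formula for $\lambda$ with $B'$.

The same argument applies at earlier times, so $\tau=(1+\tilde O(\delta))\sigma$. By (D.3), we may replace $B'$ by $B$. ∎

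**Proof of Theorem 3.4.** Let $I(b)=\int_0^b dt/(m(t)p(t))$, so that $I(B)=I(b_0)+\sigma$. As $b\to\infty$, we have $m(b)\sim p(b)/b$ and $-p'(b)\sim b\,p(b)$. By l'Hôpital's rule, $I(b)\sim1/(2p(b)^2)$. For fixed $b_0$ and $\sigma\to\infty$, it follows that
$$p(B)\sim(2\sigma)^{-1/2},\qquad B^2\sim\log\sigma,\qquad m(B)^2\sim\frac1{2\sigma\log\sigma}.$$

The last relation survives averaging over $b_0$. Fatou's lemma gives the lower bound. For the upper bound, $I(b_0)\ge-C\log\sigma$ whenever $b_0\ge-\log\sigma$, and the remaining values of $b_0$ contribute $\sigma^{-\omega(1)}$.

By Lemma D.2, $\mathbb Em(B(\sigma_\Lambda,b_0))^2\sim2/\Lambda$. Hence $\sigma_\Lambda\to\infty$ and $\sigma_\Lambda\sim\Lambda/(4\log\Lambda)$. For each fixed $b_0$, we obtain
$$p(B(\sigma_\Lambda,b_0))\sim\sqrt{2\log\Lambda/\Lambda},$$
and this exceeds $p_0$.

By Theorem 3.2(3), for large $K$ a $1-o(1)$ fraction of the trained neurons satisfy (D.4). Lemma D.1 with $\psi=\mathbf 1$ gives their activation rate. Since $|w_0|\sim\sqrt d$ for all but an $o(1)$ fraction of the neurons, (3) follows. ∎

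## E Proofs of Theorem 3.5 and Corollary 3.6: Failure to Generalize

We keep the notation of Appendix D. For $\sigma\le\sigma_\Lambda$, put $\bar p=(1+\sigma)^{-1/2}$. By (D.1), $\bar p\ge L^2p_0$. By (D.3), $p(B)=\tilde O(\bar p)$ whenever $|b_0|\le L^2$.

### E.1 The Smallest Eigenvalue Along the Flow

**Lemma E.1.** *For $\sigma\le\sigma_\Lambda$, $\ \|G(\sigma)^{-1}\|=\tilde O(n^{1+1/s^2}/\bar p)$.*

*Proof.* Define $\tau$ by $p(\tau)=\bar p/L^2$. Since $1/n\le p(\tau)\le1/2$, we have $0\le\tau\le\sqrt{2L}$. Let $\mathcal A$ consist of the pairs $(w,b)$ with $b\in[\tau,\tau+1/L]$ for which $w$ satisfies the conclusion of Lemma D.1 with $\psi=\mathbf 1$.

*Step 1: $\rho_\sigma\ge c\rho_0$ on $\mathcal A$.* Let $\Psi_\sigma(a_0)=(w,b)\in\mathcal A$, and follow this trajectory backward. While its bias is within $1/L$ of $b$, Lemma B.1(a) bounds its preactivations by $w^{\mathsf T}x_i-\tau+2/L$. During that time,
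$$\dot b\le z_+M_\psi^2=O(L\,p(\tau)^2)=O(\bar p^2/L^3).$$
The total displacement is then $O(L^{-3})$, so the bias never leaves that range. Hence $\sum_jc_j=b-b_0\le1/L$. Since $w_0=w+\sum_jc_jx_j$ and $|w^{\mathsf T}x_j|\le L$, we get $|w_0|^2\le|w|^2+3$. Thus $\rho_0(a_0)\ge c\rho_0(w,b)$. Lemma B.1(c), applied to small subsets of $\mathcal A$, gives the claim.

*Step 2: the Gaussian kernel.* Fix $b\in[\tau,\tau+1/L]$. We use a Hermite-tail argument, as in Oymak and Soltanolkotabi (2019). Let $h_{ik}$ be the orthonormal Hermite coefficients of $t\mapsto\phi(|x_i|t-b)$. Then
$$\mathbb E_w\big[\phi(w^{\mathsf T}x_i-b)\,\phi(w^{\mathsf T}x_j-b)\big]=\sum_{k\ge0}h_{ik}h_{jk}\Big(\frac{x_i^{\mathsf T}x_j}{|x_i||x_j|}\Big)^k .$$
Each summand is a positive semidefinite matrix, so we may drop those with $k<L$. The off-diagonal entries of the remainder are at most $(2d^{-1/3})^L$ in absolute value, which is negligible. Its $i$th diagonal entry is the squared Gaussian $L^2$ distance from $\phi(|x_i|t-b)$ to the polynomials of degree less than $L$.

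To bound this distance, restrict to the interval of radius $1/L$ around the kink. The Gaussian density there is at least $c\,p(\tau)$. The Legendre polynomials satisfy
$$\Big|\int_0^1tP_{2k}(t)\,dt\Big|=\frac{4^{-k}\binom{2k}k}{(2k-1)(2k+2)}\ge ck^{-3}.$$
So in $L^2[-1,1]$, the function $\phi$ is at distance at least $cL^{-3}$ from those polynomials. After rescaling, each diagonal entry is at least $c\,p(\tau)L^{-9}$. It follows that
$$\mathbb E_wF_u(w,b)^2\ge c\,p(\tau)L^{-9}\,\|u\|^2/n .$$

*Step 3.* The initial bias falls in $[\tau,\tau+1/L]$ with probability at least $c\,n^{-1/s^2}/(sL)$. By Step 1,
$$\langle u,G(\sigma)u\rangle=\int F_u^2\,d\rho_\sigma\ge c\int_{\mathcal A}F_u^2\,d\rho_0 .$$
The excluded values of $w$ form a negligible set, so Step 2 completes the proof. ∎

### E.2 The Variance of the Trained Network

**Proof of Theorem 3.5.** We bound the output layer and the feature covariance separately.

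*The output layer.* By Lemmas D.1 and D.2, outside a negligible set we have $z_+(a_\sigma)=\tilde O(1)$ and $\bar M_{\mathbf 1}(a_\sigma)+\bar M_\psi(a_\sigma)=\tilde O(\bar p)$. Moreover, $\mathbb P(z_i(a_\sigma)\ge0)=\tilde O(\bar p)$ for each $i$. Cauchy–Schwarz gives
$$\bar M_{|\zeta|}^2\le\bar M_{\mathbf 1}\cdot\frac1n\sum_i\zeta_i^2\,\mathbb 1\{z_i\ge0\}.$$
Combining these bounds with Lemma E.1,
$$Q(\sigma)=\tilde O(\bar p^4)\,\|\zeta(\sigma)\|^2=\tilde O\Big(\frac{n^{2+2/s^2}}{1+\sigma}\Big)\|y\|^2 .$$
Integration over $[0,\sigma_\Lambda]$ costs only a logarithm. The first term in (C.11) is $\tilde O(n^{1+1/s^2}\sqrt\Lambda)\|y\|^2$, and $\sqrt\Lambda\le n$. Therefore
$$\limsup_{K\to\infty}\|\nu_\infty\|_K^2=\tilde O(n^{2+2/s^2})\,\|y\|^2. \tag{E.1}$$

*The covariance.* Let
$$\mathcal C(a,a')=\operatorname{Cov}_X\big(\phi(w^{\mathsf T}X-b),\ \phi(w'^{\mathsf T}X-b')\big),$$
and draw $a,a'$ independently from $\rho_{\sigma_\Lambda}$. By (D.4), outside a negligible set the Gram matrix of $w,w'$ is $\Gamma=d\,(I_2+\tilde O(d^{-1/2}))$. The pair $(w^{\mathsf T}X,w'^{\mathsf T}X)$ has density
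$$\frac d{2\pi\sqrt{\det\Gamma}}\big(1-t^{\mathsf T}\Gamma^{-1}t\big)_+^{(d-2)/2},\qquad t\in\mathbb R^2 .$$
On $[-L,L]^2$, this is $1+\tilde O(d^{-1/2})$ times the standard Gaussian density. Both laws put negligible mass outside that square. Hence
$$|\mathcal C(a,a')|\le\tilde O(d^{-1/2})\,m(b)\,m(b')+n^{-\omega(1)}.$$
By Lemma D.2 and $\lambda(\sigma_\Lambda)=2/\Lambda$,
$$\big(\mathbb E\,\mathcal C(a,a')^2\big)^{1/2}=\tilde O\big(1/(\Lambda\sqrt d)\big). \tag{E.2}$$

*Conclusion.* By Cauchy–Schwarz,
$$\operatorname{Var}_Xf_{\theta_\infty}(X)\le\|\nu_\infty\|_K^2\Big(\frac1{K^2}\sum_{k,l\le K}\mathcal C(a_{k,\infty},a_{l,\infty})^2\Big)^{1/2}.$$
The function $\mathcal C$ is continuous with polynomial growth. By Theorem 3.2(3), the double average converges to $\mathbb E\,\mathcal C^2$. Now (E.1) and (E.2) give (4). ∎

### E.3 Separation Between Large and Small Steps

**Proof of Corollary 3.6.** Let
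$$\mathsf k(x,x')=\mathbb E_{\rho_0}[\phi(w^{\mathsf T}x-b)\,\phi(w^{\mathsf T}x'-b)].$$

*Large steps.* We first check (A). Its second condition holds because $\|y\|\le|w_\star|$ and $s\ge1$.

For the first condition, note that $\mathsf k$ is the arc-cosine kernel of the vectors $(x,-s)$ (Cho and Saul, 2009). It is real analytic for $x\ne x'$, and $\mathsf k(x,x)=(|x|^2+s^2)/2$. Since the top eigenvalue is simple, $\langle y,\psi(0)\rangle$ is an analytic function on the connected set of tuples of distinct inputs. It is positive when all $w_\star^{\mathsf T}x_i$ are positive. It is therefore nonzero almost surely.

We have $n^{2/s^2}=d^{1/10}$ and $\Lambda\ge n^2d^{-1/4}$. Theorem 3.5 thus bounds the variance by $\tilde O(d^{-3/20})\|y\|^2$. By Markov's inequality, $\|y\|^2\le d^{1/20}\|f_0\|_{L^2}^2$ with probability $1-o(1)$. Since $f_0$ has mean zero,
$$\|f_{\theta_\infty}-f_0\|_{L^2}\ge\|f_0\|_{L^2}-\sqrt{\operatorname{Var}f_{\theta_\infty}(X)}\ge(1-o(1))\|f_0\|_{L^2}.$$
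Convergence and stability follow from Theorem 3.2.

*Small steps.* This is the lazy regime of Chizat et al. (2019). We have $\lambda(0)\le\sup_x\mathsf k(x,x)\le s^2$, so $\Lambda\lambda(0)\le1$. As long as $\nu_t$ is bounded and $G_t$ is close to $G_0$, (C.3) contracts the residual by a factor $1-c$ at each step. Then $\sum_t\|u_t\|=O(1)$, so by induction these conditions hold forever.

Summing (C.3) gives $\sum_tu_t=-G_0^{-1}y+O(\varepsilon)$. By (C.1),
$$a_{k,\infty}=a_{k,0}+O(\varepsilon\ell_k),\qquad\nu_{k,\infty}=F_{G_0^{-1}y}(a_{k,0})+O(\varepsilon\ell_k).$$
As $K\to\infty$, $f_{\theta_\infty}$ therefore converges uniformly on the ball to the minimum-norm interpolant $\hat f$ in the reproducing kernel Hilbert space $\mathcal H$ of $\mathsf k$.

By the symmetry of $\rho_0$,
$$f_0(x)=\mathbb E\big[2(w_\star^{\mathsf T}w)\,\phi(w^{\mathsf T}x-b)\big],$$
so $\|f_0\|_{\mathcal H}\le2|w_\star|$. The error $f_0-\hat f$ is an orthogonal projection of $f_0$ in $\mathcal H$, and it vanishes on the sample. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second-moment operators of $\mathsf k(X,\cdot)$. Then
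$$\|f_0-\hat f\|_{L^2}^2=\big\langle f_0-\hat f,(\Sigma-\hat\Sigma)(f_0-\hat f)\big\rangle_{\mathcal H}\le4|w_\star|^2\,\|\Sigma-\hat\Sigma\|_{\mathrm{HS}} .$$
We have $\mathbb E\|\Sigma-\hat\Sigma\|_{\mathrm{HS}}^2\le s^4/n$ and $\|f_0\|_{L^2}^2=|w_\star|^2/(d+2)$. The expected relative squared error is thus at most $4(d+2)s^2/\sqrt n$, which is $o(1)$ for $n\ge d^3$. Markov's inequality completes the proof. ∎
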